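# Dueling Bandits with Dependent Arms: A Short Proof of Constant Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Comparing The Best (CTB), the algorithm of Chen and Frazier for dueling bandits with dependent arms. We give a short, elementary proof of their theorem that CTB has constant expected cumulative regret. The proof checks one inequality for a single duel and sums it over time. It also removes a factor $(N-1)(N-2)/2$ from the bound, where $N$ is the number of arms, and applies unchanged to the scalable form of the algorithm. In a separate argument, we use the same method to reduce the dependence on the number of cells from linear to logarithmic.

## 1 Introduction

We consider a recommender that shows a user two of $N$ items in each round and sees which one she picks. Her choice is noisy, but it goes to the better item with probability at least $p>1/2$. The recommender incurs regret only when her best item is missing from the pair.

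Chen and Frazier [1] study this problem when the items have features that restrict the possible preference orders. Their algorithm, CTB, keeps a score for each of $M$ candidate orders, called cells. Their main result [1, Theorem 3] is that its cumulative regret satisfies, for every horizon $T$,

$$
\mathbb E[R(T)]\le \frac{(N-1)(N-2)}{2}\,M\,\frac{p}{(2p-1)^2}\,\Lambda, \tag{1}
$$

where $\Lambda$ is the utility gap between the best and worst items.

Their proof follows the whole trajectory of each score difference and reduces it to a biased random walk. We instead attach a nonnegative potential to the current scores and examine one round. The potential starts at $Mp/(2p-1)$ and never increases in expectation. It loses at least $2p-1$ in expectation whenever the best item is missing. These facts give (1) without its first factor.

Section 2 reviews earlier work, and sections 3 and 4 recall the model and the algorithm. Section 5 contains the entire proof of (1). Section 6 treats Scalable-CTB and proves the logarithmic bound.

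## 2 Related Work

Regret that vanishes when either offered arm is optimal is called weak regret, and was introduced in [3]. The Winner Stays algorithm [4] has weak regret $O(N\log N)$ when the arms are totally ordered. More recently, [5] and [6] obtained bounds linear in $N$ for fixed preference gaps. These results concern other algorithms and do not bound the regret of CTB.

The only proofs of (1) that we know are those in [1] and in its revised version [2], which allows general initial scores. They follow the same route. In [1], optional stopping and first-step analysis give the expected time a biased walk spends at or below zero. Stochastic domination extends this to walks whose bias depends on the past. A random change of time then removes the rounds in which a score difference is idle, and the time-changed process is continued artificially beyond its lifetime. The result is finally summed over cells and over pairs of arms. Our proof needs none of this random walk analysis and no sum over pairs.

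We keep from [1] the idea of comparing each score with that of the true cell, together with the observation that regret requires a wrong cell to have caught up. Summing a one-step inequality is the classical Foster–Lyapunov method [7], and our potential is built from de Moivre's gambler's ruin weights $((1-p)/p)^k$. Section 6 also uses a sum of likelihood ratios, as in the work on noisy search by Burnashev and Zigangirov [8] and Nowak [9]. Our contribution is the choice of potentials that fit CTB. The proofs invoke no result from these works.

## 3 Problem Formulation

There are $N\ge2$ arms with features $A_1,\dots,A_N\in\mathbb R^d$, a known utility function $u$, and an unknown preference vector $\theta\in\mathbb R^d$. For the analysis, we number the arms so that $u(\theta,A_1)>\dots>u(\theta,A_N)$, and we put $\Lambda=u(\theta,A_1)-u(\theta,A_N)$.

In round $t$, two distinct arms $X_{t,1}$ and $X_{t,2}$ are offered. If these are $i<j$, then, conditionally on the past, arm $i$ wins with probability $p_{i,j}$ and arm $j$ wins otherwise. We assume $p=\min_{i<j}p_{i,j}>1/2$. We write $\mathbb E_t$ for expectation given everything that precedes the outcome of round $t$, including the pair offered in that round.

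The cumulative regret is

$$
R(T)=\sum_{t=1}^T\Big(u(\theta,A_1)-\max\{u(\theta,A_{X_{t,1}}),\,u(\theta,A_{X_{t,2}})\}\Big).
$$

Let $I_t=1$ if arm 1 is not offered in round $t$, and $I_t=0$ otherwise. Then $R(T)\le\Lambda\sum_{t=1}^T I_t$.

## 4 Methods

We recall CTB from [1].

**Definition 4.1.** The *winning space* of arm $i$ against arm $j$ is $H_{i,j}=\{x:u(x,A_i)\ge u(x,A_j)\}$. A *cell* is specified by choosing one of $H_{i,j}$ and $H_{j,i}$ for each pair of arms and intersecting the chosen sets. The cell *favors $i$ over $j$* if $H_{i,j}$ was chosen.

Thus, as in the proofs in [1, 2], a cell favors exactly one arm in each pair. Let $C_1,\dots,C_M$ be the non-empty cells, with $\theta\in C_1$. The true cell $C_1$ always favors the better arm.

Let $B(s)$ be the arm that $C_s$ favors over all others, so that $B(1)=1$. A cell with no such arm is never selected. The *score* $m_s(t)$ counts the duels among the first $t$ in which $C_s$ favored the winner over the loser. In particular, $m_s(0)=0$.

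> **Algorithm 1: Comparing The Best [1].** In each round $t$, with ties broken arbitrarily:
>
> Step 1: Select a cell $s$ maximizing $m_s(t-1)$, and offer $X_{t,1}=B(s)$.
>
> Step 2: Among cells with $B(s')\ne X_{t,1}$, select one maximizing $m_{s'}(t-1)$, and offer $X_{t,2}=B(s')$.
>
> Step 3: Observe the duel and update the scores.

We assume that $B$ takes at least two values, so that Step 2 is defined. Otherwise Step 1 always offers arm 1 and there is no regret.

## 5 Theoretical Results

In this section we prove (1). The idea is to give each cell a budget that shrinks as it falls behind $C_1$, and to charge each round without arm 1 to the cell that proposed the worse of the two arms.

Let $\rho=(1-p)/p\in[0,1)$. For integers $k$ and $z$, define

$$
w(k)=\begin{cases}1,&k\le0,\\ \rho^k,&k\ge1,\end{cases}
\qquad\qquad g(z)=\sum_{k\ge z}w(k).
$$

Then $g\ge0$ and $g(0)=1/(1-\rho)=p/(2p-1)$. We also have

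$$
p\,w(z)-(1-p)\,w(z-1)=(2p-1)\,\mathbb 1\{z\le0\}, \tag{2}
$$

because both weights equal $1$ when $z\le0$, and $w(z)=\rho\,w(z-1)$ when $z\ge1$.

Let $Z_s(t)=m_1(t)-m_s(t)$ be the lead of the true cell over $C_s$. Our potential is

$$
\Phi(t)=\sum_{s=1}^M g(Z_s(t)).
$$

**Lemma 1.** *In every round, $\mathbb E_t[\Phi(t-1)-\Phi(t)]\ge(2p-1)I_t$.*

*Proof.* Let $i<j$ be the arms offered. Take any cell $C_s$ and write $z=Z_s(t-1)$. If $C_s$ favors $i$ over $j$, it scores exactly when $C_1$ does, so its term in $\Phi$ is unchanged. If it favors $j$, then $Z_s$ moves to $z+1$ with probability $p_{i,j}\ge p$ and to $z-1$ otherwise. By (2), the expected decrease of its term is

$$
p_{i,j}\,w(z)-(1-p_{i,j})\,w(z-1)\ \ge\ (2p-1)\,\mathbb 1\{z\le0\}.
$$

In particular, no term increases in expectation.

If $I_t=1$, then $C_1$ was eligible in both Step 1 and Step 2, so the cell that proposed $j$ has $z\le0$. That cell favors $j$ over $i$, since $j$ is its best arm. Its term therefore decreases by at least $2p-1$ in expectation. ∎

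Summing over rounds gives the main theorem.

**Theorem 2.** *For every $T$, the regret of CTB satisfies*

$$
\mathbb E[R(T)]\le M\,\frac{p}{(2p-1)^2}\,\Lambda,
$$

*and $R(T)=0$ if $N=2$. In particular, (1) holds for all $N\ge2$.*

*Proof.* Each $\Phi(t)$ is nonnegative and takes finitely many values. Taking expectations in Lemma 1 and summing,

$$
(2p-1)\,\mathbb E\Big[\sum_{t=1}^T I_t\Big]\le\Phi(0)-\mathbb E[\Phi(T)]\le Mg(0)=\frac{Mp}{2p-1}.
$$

Now use $R(T)\le\Lambda\sum_t I_t$. If $N=2$, arm 1 is always offered. If $N\ge3$, then $(N-1)(N-2)/2\ge1$, which gives (1). ∎

**Remark (initial scores).** The revised version [2] starts $M'$ cells, including $C_1$, at arbitrary real scores and excludes the rest. Let $\Delta=\min_s\{m_1(0)-m_s(0)\}\le0$, and run the proof above on these cells with $Z_s(t)=\lceil m_1(t)-m_s(t)\rceil$. Rounding up changes neither the increments nor the event $\{Z_s\le0\}$. Since $g(Z_s(0))\le g(0)-\Delta$, we obtain

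$$
\mathbb E[R(T)]\le M'\,\frac{p-\Delta(2p-1)}{(2p-1)^2}\,\Lambda .
$$

This is the main theorem of [2], again without the factor $(N-1)(N-2)/2$.

## 6 Scalable-CTB (SCTB)

SCTB [1, Section 6] is an efficient implementation of Algorithm 1 on all cells that have a best arm, whether or not they are empty. There are $M=N2^{(N-1)(N-2)/2}\le2^{N(N-1)/2}$ such cells. Section 5 never used non-emptiness, so Theorem 2 holds with this $M$ and implies the SCTB guarantee of [1, Theorem 4].

That bound is exponential in $N$. We can improve it by pooling the cells that share a best arm. This refinement is not needed for (1).

**Theorem 3.** *Let $M$ be the number of cells used by CTB or by SCTB, with all initial scores zero. For every $T$,*

$$
\mathbb E[R(T)]\le (N-2)(2+\ln M)\,\frac{p}{(2p-1)^2}\,\Lambda .
$$

*Proof.* We use only that $p$ is a lower bound on the $p_{i,j}$ with $i<j$. We may therefore assume $p<1$ and obtain the case $p=1$ as a limit. Put $\lambda=\ln(1/\rho)>0$, fix an arm $j\ge3$, and define

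$$
S(t)=\sum_{s:B(s)=j}\rho^{Z_s(t)},\qquad
G(x)=\begin{cases}x/\rho,&0\le x\le\rho,\\ 1+\ln(x/\rho),&x\ge\rho.\end{cases}
$$

The function $G$ is nonnegative, increasing and concave.

In a duel between arms $a<b$, each term of $S$ is either unchanged or multiplied by a random factor with conditional mean

$$
p_{a,b}\,\rho+(1-p_{a,b})/\rho\le p\rho+(1-p)/\rho=1.
$$

Jensen's inequality then gives $\mathbb E_t[G(S(t))]\le G(S(t-1))$ in every round.

Let $n_j$ count the rounds up to $T$ in which the offered pair is $\{i,j\}$ for some $1<i<j$. In such a round, the cell that proposed $j$ has $Z_s(t-1)\le0$, as in Lemma 1, so $S(t-1)\ge1$. Every cell in the sum favors $j$ over $i$. Hence the whole of $S$ is multiplied by $\rho$ if $i$ wins, and by $1/\rho$ otherwise. It stays in the range where $G$ is logarithmic, and so

$$
\mathbb E_t[G(S(t-1))-G(S(t))]=(2p_{i,j}-1)\lambda\ge(2p-1)\lambda .
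$$

Summing over all rounds gives $(2p-1)\lambda\,\mathbb E[n_j]\le G(S(0))\le 1+\ln M+\lambda$. Since $\lambda\ge1-\rho=(2p-1)/p$ and $2p-1\le p$,

$$
\mathbb E[n_j]\le\frac{(1+\ln M)\,p}{(2p-1)^2}+\frac1{2p-1}\le(2+\ln M)\,\frac{p}{(2p-1)^2}.
$$

The theorem follows from $\sum_{t=1}^T I_t=\sum_{j=3}^N n_j$. ∎

For fixed $p$ and $\Lambda$, the expected regret of SCTB is therefore $O(N^3)$. For CTB with a linear utility in fixed dimension $d$, the count $M=O(N^{2d})$ that [1] takes from [10] gives $O(N\log N)$.

## 7 Conclusion

We have derived the constant regret of CTB from an inequality about a single duel. The same argument covers SCTB and general initial scores, and it saves a factor $(N-1)(N-2)/2$ in each case. A second potential shows that, with zero initial scores, both algorithms have expected regret polynomial in the number of arms.
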